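Claude

*Autonomous unpublished manuscript*

PAPER

# Linear Formal Graph Systems and Their Universality for NP and for Polynomial-Time Learning

**SUMMARY** Linear formal graph systems (linear FGSs) are logic programs for graphs that correspond to linear hyperedge replacement grammars. Some hyperedge replacement languages are known to be NP-complete, and others can be parsed in polynomial time. We determine all complexities that occur, up to logspace equivalence. Every nontrivial problem in NP is equivalent, under logspace many-one reductions, to the membership problem of a fixed linear FGS of rank 2 whose graphs are disjoint unions of unlabeled paths. The same holds for rank 3 and unlabeled trees. Hence, unless P = NP, context-free graph languages have no dichotomy between P and NP-complete. We prove a corresponding theorem for learning. For every family of Boolean concepts that can be evaluated in polynomial time, there is a class of linear FGSs that differ in a single fact, can be parsed in polynomial time, and are polynomial-time learnable if and only if the family is. This holds, with circuits as hypotheses, for PAC learning with or without membership queries and for learning from membership and equivalence queries. All constructions use either disconnected graphs or unbounded degree.

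***key words:*** *formal graph system, hyperedge replacement, membership problem, dichotomy, PAC learning, query learning*

## 1. Introduction

A rule-based description of graphs is useful in graph mining when two tasks can be done efficiently: deciding whether a graph fits the description, and learning the description from data. Formal graph systems (FGSs), due to Uchida et al. [22], give a common setting for both tasks. They are logic programs over graph patterns. Their languages include the hyperedge replacement (HR) languages, a standard notion of context-free graph language [7].

Shoudai et al. [21] gave a polynomial-time PAC learning algorithm for variable-hereditary FGSs with bounded parameters and bounded degree, following the work of Miyano et al. [17] on strings. Both parsing and the search for a hypothesis rest on one count: a graph of bounded degree has polynomially many connected subgraphs with a small boundary. Recent work on distributional learning [20] also assumes bounded degree. However, the classes that motivate FGSs, such as trees and outerplanar graphs, have unbounded degree. One would therefore like to classify the systems that can be parsed, and the classes that can be learned, when this count is not available.

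For parsing, the two extremes have been known since about 1990. Every HR language is in NP [7]. Lautemann [16] gave conditions that place an HR language in LOGCFL, and hence in P; they cover connected graphs of bounded degree. Aalbersberg et al. [1] and Lange and Welzl [15] found very simple graph grammars with NP-complete languages. More recently, Pshenitsyn [19] determined the complexity when the grammar is part of the input.

These results are compatible with a dichotomy for fixed grammars, like the one for finite-domain constraint satisfaction [6], [24]. The opposite behavior, in which a formalism contains an equivalent of every problem in NP, is known for some logics [9] and for infinite-domain constraint satisfaction [5]. Those formalisms can impose several universal conditions on an input at once, whereas a context-free grammar has no conjunction. NP-hardness does not decide the matter either. A reduction controls only the graphs in its image, and an equivalence must control all graphs.

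In this paper, we prove that every nontrivial problem in NP is logspace equivalent to an HR language (Theorem 2). A linear grammar of rank 2 that generates disjoint unions of unlabeled paths suffices, and so does one of rank 3 that generates unlabeled trees. Thus, if either connectedness or the degree bound is dropped from the tractable case, every complexity in NP appears.

We then prove that every family of Boolean concepts evaluable in polynomial time is equivalent, as a learning problem with circuits as hypotheses, to learning one unknown fact of an otherwise fixed linear FGS (Theorem 3). These FGSs can be parsed in polynomial time. If one-way functions exist, we obtain a class in which all parameters of [21] are constant and parsing is easy, but learning is hard even with membership and equivalence queries. The graphs of this class are disconnected. The main theorem of [21] is stated without a connectedness hypothesis, but its proof substitutes only connected subgraphs for variables. Our result shows that some such restriction is needed.

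The grammars accept every malformed input, an idea that goes back to the invalid computations of Hartmanis [12]. They grow two paths at a time, like the linear grammars with disconnecting of [15]. On a well-formed input, they divide the path lengths into groups, each satisfying one linear equation, as in numerical matching problems [10]. The main difficulty is that one equation does not determine the members of a group. We overcome it with an exponential potential, which forces every division of the whole input to describe a computation. Forcing equalities by strict convexity is familiar from Behrend [4]. The reductions between learning problems are in the style of [3], [18].

## 2. Preliminaries

### 2.1 Linear Formal Graph System

We recall the part of the definitions in [21], [22] that we need. Graphs are finite, simple and undirected, and are taken up to isomorphism. Edges have no labels. Vertex labels are nonnegative integers, and nonzero labels are called *marks*. A graph without marks is *unlabeled*.

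A *term graph* is a graph together with hyperedges. A hyperedge carries a variable and has a list of distinct vertices, called its *ports*. A substitution replaces the hyperedge by a graph, identifying a list of vertices of that graph with the ports. The ports keep their labels. A *star term graph* consists of one hyperedge and its ports.

An FGS $\Gamma$ is a finite set of definite clauses, called *rules*, whose arguments are term graphs. For a unary predicate symbol $p$, the language $GL(\Gamma,p)$ consists of the graphs $G$ for which $p(G)$ is provable from $\Gamma$.

**Definition 1:** An FGS is *linear of rank $w$* if all predicate symbols are unary and the following conditions hold.

1. Each predicate symbol $p$ has a set $J(p)\subseteq\{1,\dots,w\}$. In every atom $p(g)$ of a rule, each mark in $J(p)$ occurs on exactly one vertex of $g$, and all other vertices have label 0.
2. Each rule is either a *fact* $p(G)\leftarrow$, where $G$ has no hyperedge, or has the form $p(g)\leftarrow p'(g')$. In the latter case, $g$ has exactly one hyperedge, and $g'$ is a star term graph with the same variable and with all vertices marked.

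In a provable atom $p'(G)$, each mark in $J(p')$ occurs exactly once, so the marks determine where the ports lie. A linear FGS is therefore a linear HR grammar: predicate symbols are nonterminals, and marked vertices are external vertices.

The class $\mathcal{VH}\text{-}\mathcal{FGSL}(m,s,t,r,w,d)$ of [21] bounds, in this order, the number of rules, the variable occurrences in a head, the atoms in a body, the arity, the number of ports, and the vertex degrees in rules. Hyperedges count toward these degrees. Subscripts $k,\Delta$ bound the treewidth and the degree of the generated graphs. A linear FGS is variable-hereditary with $s=t=r=1$.

### 2.2 Path Forests and Spiders

A *multiset* means a finite multiset of positive integers, written in unary. We use $+$, $-$ and $\subseteq$ with multiplicities.

**Definition 2:** For a nonempty multiset $M$, the *path forest* $F(M)$ is the disjoint union of unlabeled paths, one with $i$ vertices for each occurrence of $i$ in $M$. The *spider* $S(M)$ is the unlabeled tree obtained from $F(M+\{1,1,1\})$ by joining a new vertex, the *root*, to one end of each path. For a set $D$ of multisets, $F(D)$ and $S(D)$ are the sets of images of its nonempty members.

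The root is the only vertex of $S(M)$ of degree at least 3, so either graph determines $M$. Both maps are computable in logarithmic space. By walking along paths, one can also recognize their ranges and recover $M$ in logarithmic space.

A language $A\subseteq\{0,1\}^*$ is *nontrivial* if it is neither empty nor $\{0,1\}^*$. Two problems are *logspace equivalent* if each reduces to the other by a logspace many-one reduction.

### 2.3 Concept Learning

**Definition 3:** A *Boolean concept family* assigns a concept $C_y\subseteq\{0,1\}^{|y|}$ to each binary string $y$, so that $x\in C_y$ is decidable in polynomial time from $(y,x)$.

Every class of Boolean functions whose representations can be evaluated in polynomial time takes this form after padding representations and adding ignored input bits. Examples are decision trees, DNF formulas and circuits.

A learner for a family receives $n=|y|$. A learner for a class of FGSs receives a bound $n$ on the size of the target FGS, and must classify the graphs with at most $n$ vertices. In both cases, hypotheses are Boolean circuits. We consider three models.

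1. In *PAC learning* [23], the learner receives labeled examples from an unknown distribution. With probability at least $1-\delta$, it must find a hypothesis of error at most $\varepsilon$, in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$.
2. In *PAC learning with membership queries*, it may also ask for the label of any instance.
3. In *MAT learning* [2], it asks membership and equivalence queries, and must find an exactly correct hypothesis in time polynomial in $n$. An incorrect hypothesis is answered with a counterexample.

## 3. Universality of Linear Formal Graph Systems for NP

### 3.1 Drawable Sets of Multisets

We describe linear FGSs by finite automata that draw paths with two pens. The letter $b_j$ begins a new path with pen $j$, and $e_j$ extends the current path of that pen.

**Definition 4:** A word over $\{b_1,b_2,e_1,e_2\}$ is *valid* if, for each $j$, its first letter with subscript $j$, if any, is $b_j$. The graph $G(v)$ of a valid word $v$ is built by executing its letters from left to right. A letter with subscript $j$ adds a vertex with mark $j$, and gives label 0 to the previous holder of that mark, if there is one. If the letter is $e_j$, these two vertices are joined by an edge.

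Let $[v]$ be the multiset of the numbers of vertices in the components of $G(v)$. A set of multisets is *drawable* if it equals $\{[v]\mid v\in R\}$ for a regular set $R$ of valid words.

For example, $b_1b_2(e_1e_2)^*e_1b_2(e_1e_2)^*$ draws the multisets $\{i,j,i+j\}$ with $i,j\ge1$.

For valid words, $[vv']=[v]+[v']$. Hence drawable sets are closed under finite unions, and the set of all finite sums of members of a drawable set is drawable.

**Lemma 1:** If $D$ is drawable, then $F(D)$ is generated by a linear FGS of rank 2, and $S(D)$ by a linear FGS of rank 3. Every vertex in a rule has degree at most 2.

*Proof.* Take a finite automaton for $R$ without empty moves, with initial state $q_0$. For each state $q$ and each nonempty $J\subseteq\{1,2\}$, introduce a predicate symbol $p_{q,J}$ with marks $J$. Let $g_J$ be a star term graph whose ports have these marks. We use three kinds of rules.

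1. For each transition from $q_0$ to $q$ on $b_j$, take the fact $p_{q,\{j\}}(G(b_j))\leftarrow$.
2. Consider a transition from $q$ to $q'$ on $\sigma\in\{b_j,e_j\}$, and a set $J$ that contains $j$ if $\sigma=e_j$. Take the rule $p_{q',J\cup\{j\}}(g)\leftarrow p_{q,J}(g_J)$, where $g$ results from executing $\sigma$ on $g_J$.
3. For each accepting state $q$ and each $J$, take $p(g)\leftarrow p_{q,J}(g_J)$, where $g$ is $g_J$ with all labels set to 0.

By induction, $p_{q,J}(G)$ is provable exactly when $G\cong G(v)$ for a nonempty valid word $v$ that leads from $q_0$ to $q$ and uses exactly the pens in $J$. Thus $p$ defines $F(D)$.

For spiders, apply the construction to $b_1b_1b_1R'$, where $R'$ is $R$ without the empty word. Add a root with mark 3 to each fact, carry it as a further port, and join it to the new vertex whenever $b_1$ or $b_2$ is executed. In both constructions, a term graph in a rule has at most one edge and one hyperedge. This gives the degree bound. □

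### 3.2 Linear Constraints and Malformed Inputs

Fix a finite set of *types*, numbered $1,\dots,\kappa$. Every positive integer has a unique expression $\kappa(i-1)+\tau$ with $i\ge1$ and $1\le\tau\le\kappa$. We call it the *token* $(\tau,i)$, of type $\tau$ and *index* $i$.

**Definition 5:** A *slot* consists of a type, a set of permitted indices (all, even or odd), and a function of the form $f(i)=ai$ or $f(i)=a$, where $a$ is an integer. A *scheme* consists of finitely many slots, each declared *single* or *multiple*, an integer $a_0$, and a relation $\sim$ that is either $=$ or $>$.

A multiset *satisfies* the scheme if all its tokens can be assigned to slots, respecting types and permitted indices, so that each single slot receives exactly one token and
$$a_0+\sum f(i)\sim0 .$$
The sum is over the tokens, each evaluated by the function of its slot. A multiple slot may receive any number of tokens.

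**Lemma 2:** The multisets that satisfy a given scheme form a drawable set.

*Proof.* Give a slot to pen 1 if its coefficient $a$ is nonnegative, and to pen 2 otherwise. Pen $j$ draws a token $(\tau,i)$ in $i$ *moves*. The first move writes $b_je_j^{\tau-1}$ and has value $a$. Each further move writes $e_j^{\kappa}$, and has value $a$ if $f(i)=ai$ and value 0 otherwise. The values of these moves add up to $f(i)$.

Let $Z$ be larger than $|a_0|$ and all $|a|$. Moves of pen 1 have values in $[0,Z]$, and moves of pen 2 have values in $[-Z,0]$.

Suppose first that the relation is $=$. A nondeterministic finite automaton chooses the moves. It remembers the single slots already used, the current slot of each pen, and the parity of the current index of each pen. It uses this information to enforce the conditions on slots. It also keeps a running total, which starts at $a_0$, must stay in $[-Z,Z]$, and must end at 0. Every accepted word is valid and draws a multiset that satisfies the scheme.

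Conversely, take a satisfying assignment and list the moves of each pen. While both lists are nonempty, move pen 1 if the total is at most 0, and pen 2 otherwise. This keeps the total in $[-Z,Z]$. Once one list is exhausted, the total changes monotonically to its final value 0. So the automaton accepts a word that draws the multiset.

For the relation $>$, start from $a_0-1$ and allow pen 2 additional moves of value $-1$ that write nothing. The same argument applies. □

We now specify well-formed inputs. Fix $c\ge2$, and suppose that the types include $\rho_0,\dots,\rho_c$. Tokens of these types are called *rulers*.

**Definition 6:** A *layout* partitions the other types into classes. It gives each class an interval $[\alpha,\beta]$ whose ends are affine functions of two parameters $\ell,N$, with rational coefficients. A multiset *fits* the layout if, for some integer $\ell\ge2$ and $N=\ell^c$, the following conditions hold.

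1. For $0\le h\le c$, its tokens of type $\rho_h$ are exactly $\ell^h$ copies of $(\rho_h,\ell)$.
2. For each class, the tokens with types in that class have distinct indices, these indices lie in $[\alpha,\beta]$, and their number is $\beta-\alpha+1$.

Condition 2 implies that each integer in the interval is the index of exactly one token of the class.

**Lemma 3:** The multisets that do not fit a given layout form a drawable set.

*Proof.* For a multiset $M$, let $\mathrm{num}(\tau)$ be the number of its tokens of type $\tau$, and let $\mathrm{sum}(\tau)$ be the sum of their indices. Put $\ell=\mathrm{sum}(\rho_0)$ and $N=\mathrm{num}(\rho_c)$. Consider the following defects, where $1\le h\le c$.

- (a) $\mathrm{num}(\rho_0)\ne1$, or $\ell<2$.
- (b) A token of type $\rho_h$ has an index different from $\ell$.
- (c) $\mathrm{num}(\rho_h)\ne\mathrm{sum}(\rho_{h-1})$.
- (d) A token of some class has an index below $\alpha$ or above $\beta$.
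- (e) Two tokens of some class have equal indices.
- (f) The number of tokens of some class differs from $\beta-\alpha+1$.

By induction on $h$, the absence of (a)–(c) is equivalent to condition 1, and it gives $N=\ell^c$. The absence of (d)–(f) is then condition 2.

Split each $\ne$ into two strict inequalities, fix the types of the witnessing tokens in (b), (d) and (e), and clear denominators. Each defect becomes a finite disjunction of single linear conditions. In each condition, a type contributes in at most one way: through witnesses, through $\mathrm{num}$, or through $\mathrm{sum}$.

Such a condition is expressed by a scheme. Use a single slot for each witness and one multiple slot for each type. The function of a multiple slot is constant for a $\mathrm{num}$ term, linear for a $\mathrm{sum}$ term, and zero otherwise. Lemma 2 and closure under union complete the proof. □

### 3.3 Tilings by Path Lengths

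A *polynomial-time LBA* is a nondeterministic one-tape Turing machine that runs in polynomial time on a tape $\triangleright u\triangleleft$. It starts on $\triangleright$ and moves its head in every step. It never changes an end marker, has no left move from $\triangleright$, and has no right move from $\triangleleft$. Its accepting state has no moves. Any nondeterministic algorithm that uses linear space and polynomial time can be run on such a machine.

**Definition 7:** A *tile system* over an alphabet $\Omega$ consists of an integer $c\ge2$, a finite set $Q$ of colors, and a finite set of tiles. The set $Q$ contains a color $\bot$ and is disjoint from $\Omega\cup\{\triangleright,\triangleleft\}$. Each tile has north, west and east colors in $Q$, and a south color in $Q\cup\Omega\cup\{\triangleright,\triangleleft\}$.

For $u\in\Omega^*$, put $\ell=|u|+2$ and $N=\ell^c$. A *tiling* of $u$ is a sequence of tiles $t_1,\dots,t_N$ such that:

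- (T1) the south colors of $t_1,\dots,t_\ell$ spell $\triangleright u\triangleleft$;
- (T2) $\mathrm{north}(t_j)=\mathrm{south}(t_{j+\ell})$ for $j\le N-\ell$, and $\mathrm{north}(t_j)=\bot$ for $j>N-\ell$;
- (T3) $\mathrm{east}(t_j)=\mathrm{west}(t_{j+1})$ for $j<N$, and $\mathrm{west}(t_1)=\mathrm{east}(t_N)=\bot$.

We view a tiling as $\ell^{c-1}$ rows of length $\ell$. The next lemma is the usual simulation by tiles [8]. We include it because (T3) also links the end of each row to the start of the next.

**Lemma 4:** If $B\subseteq\Omega^*$ is accepted by a polynomial-time LBA, there is a tile system in which exactly the words of $B$ have tilings.

*Proof.* Choose $c$ so that $\ell^{c-1}-2$ bounds the running time for all $\ell\ge2$. The colors are $\bot$, fresh copies of the tape symbols, pairs $(s,a)$ of a state and a tape symbol, and *signals* $(s,\rightarrow)$ and $(s,\leftarrow)$. In the following tiles, unspecified sides have color $\bot$.

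- A *start tile* has a letter of $\Omega\cup\{\triangleleft\}$ on the south and its copy on the north, or has $\triangleright$ on the south and $(s_0,\triangleright)$ on the north. Here $s_0$ is the initial state.
- A *copy tile* has the same color on the south and north. This color is a tape symbol or a pair with the accepting state.
- For a right move from $(s,a)$ that writes $a'$ and enters $s'$, a *sender* has south $(s,a)$, north $a'$ and east $(s',\rightarrow)$. For every state $s'$ and tape symbol $a''$, a *receiver* has south $a''$, west $(s',\rightarrow)$ and north $(s',a'')$. Left moves are treated symmetrically.
- A *final tile* has a tape symbol or a pair with the accepting state on the south, and $\bot$ on the north.

An accepting computation gives a tiling, with the accepting configuration repeated as often as needed.

Conversely, consider a tiling. Start tiles fill exactly the first row. No tile has south color $\bot$, so final tiles fill exactly the last row. The first and last columns carry the end markers throughout. Every signal has a sender, so no signal passes between two rows.

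By induction on the rows, each intermediate row now turns a configuration into a successor, or copies an accepting configuration. The last row requires an accepting configuration. □

Fix a tile system. We use the ruler types, a *cell type* $\eta$, a type $V_\gamma$ for each $\gamma\in Q\cup\Omega\cup\{\triangleright,\triangleleft\}$, and a type $H_\gamma$ for each $\gamma\in Q$. Table 1 defines a layout.

**Table 1** The layout of a tile system.

| Class | Interval |
|---|---|
| $\{\eta\}$ | $[1,N]$ |
| $\{V_\triangleright\}$ | $[1,1]$ |
| $\{V_a : a\in\Omega\}$ | $[2,\ell-1]$ |
| $\{V_\triangleleft\}$ | $[\ell,\ell]$ |
| $\{V_\bot\}$ | $[\ell+1,N]$ |
| $\{V_\gamma\}$, for each $\gamma\in Q\setminus\{\bot\}$ | $[\ell+1,N+\ell]$ |
| $\{H_\bot\}$ | $[1,N]$ |
| $\{H_\gamma\}$, for each $\gamma\in Q\setminus\{\bot\}$ | $[2,N+1]$ |

Once $\ell$ is fixed, only the third class leaves any choice. The multisets that fit this layout therefore correspond bijectively to the words $u\in\Omega^*$. Let $E(u)$ be the one with $\ell=|u|+2$ that contains $(V_{u_i},i+1)$ for $1\le i\le|u|$.

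**Definition 8:** A *group* for a tile $t$ is a multiset consisting of a cell token $(\eta,j)$, a ruler $(\rho_c,\ell)$, and the *side tokens* in Table 2. Here $j$ and $\ell$ may be any positive integers. The *displacement* $\delta$ of a side token is its index minus its home index. We require that the displacement of the west token is even and that
$$\sum\lambda\delta=0, \tag{1}$$
where the sum is over the side tokens.

**Table 2** The side tokens of a group.

| Side | Tokens | Home index | Weight $\lambda$ |
|---|---|---|---|
| south | one of type $V_{\mathrm{south}(t)}$ | $j$ | 1 |
| north | one of type $V_\gamma$ for each $\gamma\in Q\setminus\{\mathrm{north}(t)\}$ | $j+\ell$ | 2 |
| west | one of type $H_{\mathrm{west}(t)}$ | $j$ | 1 |
| east | one of type $H_\gamma$ for each $\gamma\in Q\setminus\{\mathrm{east}(t)\}$ | $j+1$ | 1 |

Equation (1) is one linear equation in the indices of the tokens of the group. The groups for $t$ are thus described by two schemes, one for each parity of $j$, and form a drawable set.

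An individual group may have large displacements. The next lemma shows that this cannot happen when the groups use up a well-formed input.

**Lemma 5:** Let $E^-(u)$ be $E(u)$ without the rulers of types $\rho_0,\dots,\rho_{c-1}$. Then $E^-(u)$ is a sum of groups if and only if $u$ has a tiling.

*Proof.* The multiset $E^-(u)$ has one cell token for each $j\in[1,N]$, and $N$ rulers, all of index $\ell$. A decomposition into groups therefore has exactly one group for each $j$. Let $t_j$ be its tile.

*Claim 1.* In every such decomposition, all displacements are zero.

*Proof of Claim 1.* Whichever tiles are used, the home indices of the $V$-tokens consist of one copy of $[1,N]$ and $|Q|-1$ copies of $[\ell+1,N+\ell]$. By Table 1, this is also the multiset of their actual indices. Likewise, both the home indices and the actual indices of the $H$-tokens consist of one copy of $[1,N]$ and $|Q|-1$ copies of $[2,N+1]$.

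Put $z=2^{1/\ell}$ and $\theta=\ln z>0$. Give a $V$-token of index $i$ the potential $z^i$, and an $H$-token of index $i$ the potential $z^{i-1}$. The *excess* of a side token is its potential minus the potential it would have at its home index. By the preceding paragraph, the excesses of all side tokens add up to 0.

We show that every side token in group $j$ satisfies
$$\text{excess}\ \ge\ z^j\theta\lambda\delta, \tag{2}$$
with strict inequality if $\delta\ne0$.

Since $z^\ell=2$, a south, north or east token has home potential $\lambda z^j$. Its excess is $\lambda z^j(z^\delta-1)$, and $z^\delta-1>\theta\delta$ for $\delta\ne0$.

The west token has excess $z^j\cdot z^{-1}(z^\delta-1)$. If $\delta<0$, then $z^\delta-1$ is negative, so
$$z^{-1}(z^\delta-1)>z^\delta-1>\theta\delta .$$
If $\delta>0$, then $\delta\ge2$ because $\delta$ is even. Hence
$$z^{-1}(z^\delta-1)\ge z^{-\delta/2}(z^\delta-1)=2\sinh(\theta\delta/2)>\theta\delta .$$
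This proves (2).

By (1), the right-hand sides of (2) add up to 0 within each group. The left-hand sides add up to 0 over all groups. So none of the inequalities is strict. (*End of Proof of Claim* 1)

Now let $t_1,\dots,t_N$ be any tiles, and form their groups with all side tokens at home. It remains to check that these groups add up to $E^-(u)$ exactly when the tiles form a tiling. We compare the $V$-tokens of each index $i$.

- For $i\le\ell$, the groups supply only the south token of $t_i$. Agreement with $E^-(u)$ is (T1).
- For $\ell<i\le N$, the multiset $E^-(u)$ has one token of each color in $Q$. Group $i-\ell$ supplies all colors except $\mathrm{north}(t_{i-\ell})$, and group $i$ supplies $\mathrm{south}(t_i)$. Agreement means that these two colors are equal.
- For $N<i\le N+\ell$, the multiset has all colors except $\bot$. Agreement means that $\mathrm{north}(t_{i-\ell})=\bot$.

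The last two cases together are (T2). The same comparison for the $H$-tokens, at index 1, at indices $2,\dots,N$, and at index $N+1$, gives (T3). □

### 3.4 Main Theorem

We first combine the lemmas into an exact description of a language.

**Theorem 1:** Let $B\subseteq\Omega^*$ be accepted by a polynomial-time LBA, and let $E$ be the encoding for the tile system of Lemma 4. Then the set $D$ of all multisets other than
$$E(u),\qquad u\in\Omega^*\setminus B,$$
is drawable. The map $E$ is injective. In logarithmic space, one can compute $E$, recognize its range, and invert it.

*Proof.* Let $D_1$ consist of the multisets that do not fit Table 1. Let $D_2$ consist of all finite sums of groups and of single rulers of types $\rho_0,\dots,\rho_{c-1}$. Both sets are drawable, by Lemmas 2 and 3.

The set $D_1$ is the complement of the range of $E$. By Lemmas 4 and 5, $E(u)\in D_2$ if and only if $u\in B$. Hence $D=D_1\cup D_2$.

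The tokens of $E(u)$ can be listed with counters bounded by a polynomial in $|u|$. The range of $E$ is recognized by testing the defects (a)–(f). The word $u$ is read from the tokens of types $V_a$ with $a\in\Omega$. Each of these tasks takes logarithmic space. □

**Theorem 2:** For every nontrivial $A\in\mathrm{NP}$, each of the following exists and has a language that is logspace equivalent to $A$:

1. a linear FGS of rank 2 that generates only unlabeled path forests;
2. a linear FGS of rank 3 that generates only unlabeled spiders.

For some $m$ depending on $A$, these languages belong to $\mathcal{VH}\text{-}\mathcal{FGSL}_{1,2}(m,1,1,1,2,2)$ and $\mathcal{VH}\text{-}\mathcal{FGSL}(m,1,1,1,3,2)$, respectively.

*Proof.* Let a nondeterministic machine accept $A$ within a polynomial time bound $\pi$. Put $\mathrm{pad}(x)=x\#^{\pi(|x|)}$ and
$$B=\{0,1,\#\}^*\setminus\{\mathrm{pad}(x)\mid x\notin A\}.$$
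A polynomial-time LBA accepts $B$. It first checks deterministically whether its input has the form $\mathrm{pad}(x)$. It accepts if not, and otherwise simulates the machine for $A$.

Let $D$ be given by Theorem 1. Lemma 1 gives linear FGSs for $F(D)$ and $S(D)$ with the stated parameters. The map $x\mapsto F(E(\mathrm{pad}(x)))$ is a logspace reduction from $A$ to $F(D)$.

For the converse, fix $x_1\in A$ and $x_0\notin A$. Map a graph $G$ to

- $x_0$, if $G$ is not a path forest;
- $x$, if $G\cong F(E(\mathrm{pad}(x)))$;
- $x_1$, in all other cases.

By Theorem 1, this map is computable in logarithmic space, and $G\in F(D)$ exactly when its image is in $A$. The proof for $S(D)$ is the same. □

Every HR language is in NP [7]. So the nontrivial logspace degrees of HR languages are exactly those of NP.

**Corollary 1:** The following statements hold for each of the two kinds of FGS in Theorem 2.

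1. There is such an FGS with a P-complete language, and one whose language is logspace equivalent to graph isomorphism.
2. If $\mathrm P\ne\mathrm{NP}$, there is one whose language is neither in P nor NP-complete.
3. If $\mathrm P\ne\mathrm{NP}$, those whose language is in P do not form a recursively enumerable set.

*Proof.* Statement 1 follows directly from Theorem 2. For statement 2, use Ladner's theorem [14]: if $\mathrm P\ne\mathrm{NP}$, some language in NP is neither in P nor NP-complete.

For statement 3, let $T$ be a Turing machine. Let $A_T$ consist of the strings $x\in\mathrm{SAT}$ such that $T$ halts on empty input within $|x|$ steps. All the constructions above are effective, and the construction of the FGS does not use nontriviality. So an FGS for $A_T$ can be computed from $T$.

If $T$ never halts, then $A_T$ is empty, and the graph language is decidable in logarithmic space by Theorem 1. If $T$ halts, then $A_T$ differs from SAT on finitely many strings, and the graph language is NP-complete. This reduces the complement of the halting problem to the set in question. □

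Thus, unless $\mathrm P=\mathrm{NP}$, every decidable sufficient condition for polynomial-time parsing misses some tractable grammar. Unless $\mathrm{NC}=\mathrm P$, there are also tractable HR languages that have no efficient parallel parser, in contrast to those treated in [16].

## 4. Universality of Linear Formal Graph Systems for Learning

The ground parts of the rules used to derive a positive example are visible in that example. This is what allows the algorithm of [21] to enumerate hypotheses. We now hide a secret in the choice of the paths that come from one fact, while keeping the example independent of the secret.

**Theorem 3:** Let $\mathcal C$ be a Boolean concept family. There are linear FGSs $\Gamma_K$ of rank 2, one for each nonempty multiset $K$, that generate only unlabeled path forests and have the following properties.

1. They have the same rules except for one fact, whose graph is $F(K)$ with one end vertex marked.
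2. Given $\Gamma_K$ and $G$, one can decide $G\in GL(\Gamma_K,p)$ in polynomial time.
3. In each of the three models of Sect. 2.3, the class of all $\Gamma_K$ is polynomial-time learnable if and only if $\mathcal C$ is.

The same holds for rank 3 and spiders, with a marked copy of $S(K)$ as the graph of the fact.

*Proof.* We may assume that $x\in C_y$ is decidable in linear space and polynomial time. Indeed, let $\pi(n)\ge n$ be a strictly increasing polynomial time bound. On strings of length $\nu$, evaluate the original family on their prefixes of the largest length $n$ with $\pi(n)\le\nu$, and reject if there is no such $n$. This only adds ignored bits. Learners transfer in both directions by dropping these bits or filling them with zeros.

Let $\Omega=\{0,1,0',1'\}$, and write $y'$ for the primed copy of a binary string $y$. The language
$$B=\Omega^*\setminus\{y'x\mid x,y\in\{0,1\}^*,\ |x|=|y|,\ x\notin C_y\}$$
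is accepted by a polynomial-time LBA. Let $E$ and $D$ be given by Theorem 1.

Define a second layout by replacing the third class of Table 1 with three classes:

- $\{V_{0'}\}$ and $\{V_{1'}\}$, each with interval $[2,\ell/2]$;
- $\{V_0,V_1\}$, with interval $[\ell/2+1,\ell-1]$.

A multiset that fits this layout has $\ell=2\nu+2$ for some $\nu\ge0$. It is determined by the string $x\in\{0,1\}^\nu$ spelled by its tokens of types $V_0$ and $V_1$. Call it $I(x)$.

For $y\in\{0,1\}^\nu$, put
$$K_y=\{(V_{(1-y_i)'},\,i+1)\mid 1\le i\le\nu\}.$$
Then
$$I(x)=E(y'x)+K_y\qquad\text{for every }y\in\{0,1\}^\nu. \tag{3}$$

Let $U$ be the set of multisets that do not fit the second layout. It is drawable by Lemma 3. Define
$$D_K=U\cup\{K+M\mid M\in D\}.$$

To generate $F(D_K)$, take the FGS of Lemma 1 for $U$. Add the rules of kinds 2 and 3 for an automaton that draws $D$, with new predicate symbols apart from $p$. Finally, add the fact
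$$p_{q_0,\{1\}}(G(v_K))\leftarrow,$$
where $q_0$ is the initial state of this automaton and $v_K$ draws $K$ with pen 1. Derivations from this fact draw exactly the words $v_Kv$ with $v$ accepted by the automaton, and $[v_Kv]=K+[v]$.

For spiders, use the spider version of Lemma 1 for $U$. In the added rules, carry the root as a third port, and let the fact draw $b_1b_1b_1v_K$. This proves property 1. The rest of the proof is the same for $F$ and $S$.

*Claim 2.* We have $I(x)\in D_K$ if and only if both of the following hold:

- $K\subseteq I(x)$;
- there is no $y$ with $|y|=|x|$, $K=K_y$ and $x\notin C_y$.

*Proof of Claim 2.* Since $I(x)\notin U$, membership means that $K\subseteq I(x)$ and $I(x)-K\in D$. By Theorem 1, the latter fails exactly when $I(x)-K=E(y'\tilde x)$ for some $y,\tilde x$ of equal length with $\tilde x\notin C_y$.

In that case, the ruler of type $\rho_0$ gives $|\tilde x|=|x|$. The tokens of types $V_0$ and $V_1$ then give $\tilde x=x$, and (3) gives $K=K_y$. Conversely, if $K=K_y$ and $|y|=|x|$, then $I(x)-K=E(y'x)$ by (3). (*End of Proof of Claim* 2)

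A graph that is not of the form $F(I(x))$ belongs to $F(D_K)$ exactly when it is a path forest. Moreover, $y$ can be read from $K_y$. So Claim 2 proves property 2.

Suppose that the class of all $\Gamma_K$ has a learner, and let $C_y$ be the target, with $|y|=\nu\ge1$. We simulate the learner on $\Gamma_{K_y}$. We give it a size bound that is polynomial in $\nu$ and covers this FGS and all graphs $F(I(x))$ with $|x|=\nu$.

By Claim 2, such a graph is positive exactly when $x\in C_y$. Also, $K_y\subseteq I(x)$ exactly when $|x|\ge\nu$. Hence the label of every other graph can be computed from $\nu$ alone. We can therefore translate examples and answer all membership queries.

A hypothesis $h$ becomes the circuit $x\mapsto h(F(I(x)))$, which has the same error under the corresponding distribution. In the MAT model, we submit this circuit as an equivalence query. If it is correct, we stop. Otherwise, a counterexample $x$ gives the counterexample $F(I(x))$ to $h$. Thus $\mathcal C$ is learnable in the same model.

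Conversely, suppose that $\mathcal C$ has a learner, and let $\Gamma_K$ be any target, with size bound $n$. It suffices to learn the *slices*
$$\{x\in\{0,1\}^\nu\mid I(x)\in D_K\},\qquad 0\le\nu\le n,$$
since all other labels are known. For fixed $\nu$, the condition $K\subseteq I(x)$ is either false or a conjunction of literals in $x$. By Claim 2, each slice is therefore empty, a conjunction, or a concept of $\mathcal C$. The first two cases are PAC learnable by the usual elimination algorithm [23], which also learns them exactly with at most $\nu+1$ counterexamples.

In the PAC models, the slices whose instances have probability less than $\varepsilon/(2n+2)$ contribute error at most $\varepsilon/2$ in total. With high probability, a polynomial sample supplies enough examples for every other slice. On each of these, run the elimination algorithm and the learner for $\mathcal C$ with accuracy $\varepsilon/8$, stopping the latter at its time bound. Choose the better hypothesis on a fresh sample. With total failure probability at most $\delta$, all chosen hypotheses have conditional error at most $\varepsilon/2$. Their combination has error at most $\varepsilon$.

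In the MAT model, keep one learner for each slice and combine their current hypotheses into one circuit. Pass each counterexample to the learner for its slice. Each slice starts with the elimination algorithm. If that algorithm fails or receives more than $\nu+1$ counterexamples, the slice must be a concept of $\mathcal C$, and we switch to the learner for $\mathcal C$. The total time is polynomial in $n$. □

**Corollary 2:** There are a constant $m$ and a subclass of $\mathcal{VH}\text{-}\mathcal{FGSL}_{1,2}(m,1,1,1,2,2)$ with the following properties. Its membership problem is solvable in polynomial time, even with the FGS as part of the input. If one-way functions exist, it is not polynomial-time learnable in any of the three models.

*Proof.* Apply Theorem 3 for path forests to the family in which $y$ encodes a Boolean circuit. The number of rules does not depend on $K$, and the graph $F(K)$ has degree at most 2.

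One-way functions imply the existence of pseudorandom functions [11], [13]. These have polynomial-size circuits and cannot be learned in polynomial time under the uniform distribution, even with membership queries [11]. A MAT learner would give a PAC learner with membership queries [2]. So the family is not learnable in any of the three models. □

The same hardness holds for spiders, which are connected. In that case, neither the degree of the generated graphs nor the degree of the root in the unknown fact is bounded.

## 5. Conclusion

We proved that the membership problems of HR languages realize every nontrivial logspace degree in NP. Linear grammars over unlabeled path forests or unlabeled trees already suffice. We also proved that learning a single fact of a linear FGS is as varied as learning Boolean concept families, even when parsing takes polynomial time. A classification of these grammars by parsing complexity would therefore classify all of NP. A classification by learnability would decide, for example, whether DNF formulas are PAC learnable with circuits as hypotheses.

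Our constructions do not apply to connected graphs of bounded degree, so they do not settle the question of MAT learnability raised in [21] for those graphs. They also depend on ambiguous grammars that accept all malformed inputs. It remains to be seen whether a dichotomy holds for unambiguous HR grammars, or for HR languages that are closed under taking subgraphs.
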